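\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Refine}{\mathsf{Refine}}
\newcommand{\Base}{\mathsf{Base}}
\newcommand{\Scan}{\mathsf{Scan}}
\newcommand{\Test}{\mathsf{Test}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Price of Stochastic Transitions in Monte Carlo Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study planning with a generative model in Markov decision processes with $A$ actions, horizon $H$ and arbitrarily many states. A deterministic problem can be solved with $O(A^H)$ simulator calls, and the classical lower bound for stochastic problems has the same order. We show that this bound is not attainable, even up to a polynomial in $H$ and the inverse accuracy $1/\eps$. When $R=H/\log(1/\eps)$ exceeds a constant, every planner needs $A^H(1/\eps)^{\Omega(\log R/\log\log R)}$ calls, for every $A\ge2$. We also give an elimination-based planner that uses $A^H(1/\eps)^{O(\log R)}$ calls once $A$ is polynomially large in $R$. For discounted problems, we prove that the optimal exponent of $1/\eps$ is strictly larger than the deterministic exponent $\log A/\log(1/\gamma)$, for every $A$ and every discount factor $\gamma$. For fixed $\gamma$ and large $A$, the excess lies between $A^{-O(\log\log A)}$ and $A^{-\Omega(1)}$.
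\end{abstract}

\section{Introduction}

Monte Carlo planning is a standard approach to sequential decisions when the state space is too large to enumerate \cite{KMN02,GVM16,JKM20}. An agent has a simulator that samples a reward and a next state for any state and action. It uses the simulator to evaluate its current state, and its \emph{sample complexity} is the number of calls that it makes. Kearns, Mansour and Ng \cite{KMN02} showed that this number can be bounded independently of the number of states. They also proved a lower bound by hiding a reward at one leaf of a deterministic tree, and left the gap between the two bounds open.

With $A$ actions, the hidden leaf gives a lower bound of order $A^H$ at horizon $H$, and of order $(1/\eps)^{\log A/\log(1/\gamma)}$ at discount factor $\gamma$. These rates are optimal for deterministic systems \cite{HM08}. When $A\gamma^2\ge1$, the second is also optimal, up to logarithms, for finding the best \emph{fixed} action sequence in a stochastic system \cite{BM10}. We ask whether these rates remain attainable when the agent may react to the states that it visits.

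For an example of the difficulty, consider an assistant that searches over candidate replies with a simulated user. A sampled conversation may end well because the replies were good, or because the sampled user happened to be agreeable. To tell the two apart, the assistant must simulate again, and each new simulation contains a smaller search with the same ambiguity. We show that the total cost of these repetitions is superpolynomial. For large action sets, we determine its logarithm up to a doubly logarithmic factor. Appendix~\ref{apx:related} reviews earlier work and the origins of our tools.

\subsection{Contributions}

\begin{itemize}
\item We propose the Branching Elimination (BE) algorithm, which runs only $1+o(1)$ recursive searches per action on average. With $R=H/\log(1/\eps)$, it uses $A^H(1/\eps)^{O(\log R)}$ calls when $A$ is polynomially large in $R$. At constant accuracy, its overhead over deterministic search is polynomial in $H$.

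\item We prove a lower bound of $A^H(1/\eps)^{\Omega(\log R/\log\log R)}$ for every $A\ge2$. Hence no planner has sample complexity $A^H\mathrm{poly}(H,1/\eps)$, even with two actions and known transitions.

\item For discounted problems, we show that the exponent in the lower bound of \cite{KMN02} is not tight for any $A$ and $\gamma$. We also show that, for fixed $\gamma$, its additive error tends to zero as $A$ grows.
\end{itemize}

\paragraph{Paper Outline.} Section~\ref{sec:setup} defines the model. Sections~\ref{sec:finite} and~\ref{sec:disc} treat the finite-horizon and discounted problems. The appendices contain the related work and complete proofs.

\section{Problem Setup}\label{sec:setup}

A Markov decision process (MDP) has a finite state space of arbitrary size, an initial state $s_1$, and actions $[A]\triangleq\{1,\dots,A\}$ with $A\ge2$. A simulator call at $(s,a)$ returns an independent sample $(r,s')$ of the reward and next state.

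In a finite-horizon MDP, each state has a \emph{height}, which is the number of decisions that remain. The height of $s_1$ is $H$. Rewards are nonnegative, and their sum along every trajectory is at most $1$. The optimal value $V$ is zero at height zero, and otherwise
\[
Q(s,a)\triangleq\E[r+V(s')],\qquad V(s)\triangleq\max_{a\in[A]}Q(s,a).
\]

\begin{definition}[Sample Complexity]
A planner is \emph{$\eps$-correct} if, on every MDP, its output is within $\eps$ of $V(s_1)$ with probability at least $3/4$. We denote by $N(H,A,\eps)$ the infimum, over $\eps$-correct planners, of the worst-case expected number of calls.
\end{definition}

Taking the median of $O(\log(1/\zeta))$ independent runs reduces the error probability to any $\zeta$. We use this fact for subroutines as well. Logarithms are natural unless a base is shown. We write $x_+\triangleq\max(x,0)$ and $\|Y\|_2\triangleq(\E Y^2)^{1/2}$. The \emph{cost} of a routine is its expected number of calls.

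\section{Finite-Horizon Planning Problem}\label{sec:finite}

Throughout this section, $\eps\le1/10$ and
\[
L\triangleq\log(1/\eps),\qquad R\triangleq H/L .
\]
We first explain the obstacle to a sample complexity close to $A^H$. We then describe the algorithm and state the two bounds.

\subsection{Failure of Naive Approach}

Suppose that we sample one successor for each action and solve the resulting deterministic tree. This takes $O(A^H)$ calls, but the maximum selects lucky transitions as readily as good actions, so the estimate can be close to $1$ when the value is close to $0$. Averaging $M\ge2$ successors per action costs $(MA)^H$. More generally, any constant factor lost at each height becomes exponential in $H$. An efficient planner must therefore eliminate most actions after a single recursive search, while almost never eliminating the optimal one by mistake.

\subsection{Branching Elimination Algorithm}

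BE processes the horizon in blocks of at most $n$ decisions, where $n$ exceeds a universal constant. Its other parameters are
\begin{equation}\label{eq:params}
\eta\triangleq n^{-2},\quad q\triangleq\lceil3\log_2n\rceil,\quad \beta\triangleq2^{-9},\quad p\triangleq\lceil(60/\beta)\log n\rceil,\quad K\triangleq\lceil A^{1/5}\rceil .
\end{equation}

\begin{definition}[Evaluator]
An \emph{evaluator of price $c$} at a given height takes a state $s$ of that height and an accuracy $\rho>0$. At cost at most $c\rho^{-p}$, it returns a number that lies in $[V(s)-\rho,V(s)]$ with probability at least $3/4$.
\end{definition}

Within a block, we count heights from its bottom, where an evaluator is already available. Let $D_h$ be a known bound on the total reward that remains at height $h$, nondecreasing in $h$. In this section $D_h=1$. Accuracies of at least $D_h$ are met by returning $0$.

BE obtains accuracy $(1-\beta/4)\rho$ from evaluators at lower heights and evaluators of accuracy at least $\rho$ at the same height. \emph{In describing this step, we measure all rewards, values and bounds $D_h$ in units of $\rho$.} We call a height $h$ a \emph{floor} if $h=0$ or $D_h\le1/2$.

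We use two standard routines, constructed in Lemmas~\ref{lem:refine} and~\ref{lem:mean}. The first, $\Refine(s,\sigma)$, returns a number $Y$ with
\begin{equation}\label{eq:refine}
\big\|\operatorname{dist}\big(Y,[V(s)-\sigma,V(s)]\big)\big\|_2\le\eta\sigma .
\end{equation}
The second estimates $\E[r+Z(s')]$ for a randomized approximation $Z$ of $V$. An estimate is \emph{sharp} if its error is at most $\eta$ with probability at least $1-e^{-n}$. Every invocation of a routine uses fresh randomness.

The central routine, $\Scan(s,b)$, raises a \emph{flag} when it finds an action whose value is well above a baseline $b$. It relies on three components.

\paragraph{Baseline.} At a floor, $\Base(s)\triangleq\Refine(s,1/2)$. At other heights, let $(r,s')$ be sampled at $(s,a)$ and define
\[
Z(s')\triangleq\max\{\Base(s'),\Refine(s',1/4)\},\qquad
z_a\triangleq\E[r+Z(s')],\qquad \mu_a\triangleq\E[r+\Base(s')].
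\]
To compute $\Base(s)$, draw $K$ independent uniform actions and estimate their $z_a$ with root mean square error at most $\eta/K$. Return the maximum of $\Refine(s,1)$ and the numbers $\hat z_a+\eta$. Thus the baseline exceeds $z_a$ for almost all actions.

\paragraph{Branching Test.} The routine $\Test(s,a,m)$ starts with one token. To spend a token, it samples a successor $s'$ of $(s,a)$, draws $b'=\Base(s')$, and runs $\Scan(s',b')$. If this scan flags, it repeats $\Scan(s',b')$, with the same $s'$ and $b'$, until it has seen $m$ more flags. \emph{Every repetition earns one new token.} The test passes as soon as $4^p$ tokens have been earned, and fails if the tokens run out first. A flag that is hard to reproduce therefore buys many new successors, yet each token earns at most $m$ tokens in expectation.

\paragraph{Confirmation.} A \emph{check} of action $a$ computes a sharp estimate of $\E[r+\Refine(s',1/4)]$, and succeeds if the estimate is at least $b+5/8$. Checks are repeated, and $a$ is rejected as soon as at least half of the checks so far have failed. It is \emph{confirmed} if it survives $\lceil2\log A\rceil$ checks.

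\begin{algorithm}[h]
\caption{Branching Elimination (BE), in units of $\rho$}\label{alg:be}
\begin{algorithmic}[1]
\STATE \textbf{Input.} A state $s$ of height $h\ge1$ and the target accuracy $1-\beta/4<D_h$.
\STATE Draw $b=\Base(s)$ and run $\Scan(s,b)$ a total of $12\cdot4^q$ times.
\STATE \textbf{Output.} $b+1/2$ if some run flags, and $b-\beta/8$ otherwise.
\medskip
\STATE \textbf{Routine} $\Scan(s,b)$. At a floor, return without a flag. Otherwise:
\FOR{$a\in[A]$}
\STATE Compute a sharp estimate $\hat g$ of $g\triangleq b-\mu_a$, and set $\nu=4\hat g+6\eta$.
\IF{$\hat g<-\eta$}
\STATE Retain $a$.
\ELSIF{$\nu\le1/128$}
\STATE Set $m_2=\lfloor1/(2\nu)\rfloor$ and $m_1=\min\{6q,m_2\}$.
\STATE With probability $e^{-3m_1\nu}$, run $\Test(s,a,m_1)$.
\STATE Independently, with probability $1/n$, run $\Test(s,a,m_2)$.
\STATE Retain $a$ if a test passes.
\ENDIF
\ENDFOR
\STATE Run the confirmation on each retained action, and flag if one is confirmed.
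\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness and Upper Bound for Algorithm~\ref{alg:be}]\label{thm:upper}
There are universal constants $C,R_0$ such that, if $R\ge R_0$ and $A\ge R^C$, then BE with $n=\lceil R\rceil$ and accuracy $\eps$ is $\eps$-correct and has cost at most
\[
A^H(1/\eps)^{C\log R}.
\]
\end{theorem}

\subsection{Lower Bound}

The growth of the exponent with $R$ is unavoidable, whatever the number of actions.

\begin{theorem}[Finite-Horizon Lower Bound]\label{thm:lower}
There are universal constants $c,R_0>0$ such that, for every $A\ge2$ and $R\ge R_0$,
\[
N(H,A,\eps)\ge A^H(1/\eps)^{c\log R/\log\log R}.
\]
In particular, $N(H,A,1/H)\ge A^H H^{\Omega(\log H/\log\log H)}$.
\end{theorem}

The hard instances alternate deterministic searches with transitions that exchange good and bad states with a small probability $\delta$. Each such transition shrinks the value gap by a factor $1-2\delta$. We show that it shrinks the information per call much more, by a factor $1-\Omega(\delta\log(1/\delta)/\log\log(1/\delta))$.

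\begin{remark}
The lower bound holds even if the planner knows the transitions and may query states that it has not visited. Its instances pay a single Bernoulli reward at the last decision, so it also holds under the convention that each reward lies in $[0,1]$.
\end{remark}

\section{Discounted Planning Problem}\label{sec:disc}

Now let the horizon be infinite, let each reward lie in $[0,1]$, and let $V(s_1)$ be the optimal expectation of $(1-\gamma)\sum_{t\ge1}\gamma^{t-1}r_t$. Define the sample complexity $N_\gamma(A,\eps)$ as before. Let $\underline\chi(A,\gamma)$ and $\overline\chi(A,\gamma)$ be the lower and upper limits of $\log N_\gamma(A,\eps)/\log(1/\eps)$ as $\eps\to0$. The exponent of deterministic search is
\[
\chi_0\triangleq\frac{\log A}{\log(1/\gamma)} .
\]

\subsection{Upper Bound}

We truncate the horizon and run BE with a block length that depends on $A$ and $\gamma$, but not on $\eps$.

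\begin{theorem}[Discounted Upper Bound]\label{thm:dupper}
For each $\gamma\in(0,1)$ there is $c_\gamma>0$ such that $\overline\chi(A,\gamma)\le\chi_0+A^{-c_\gamma}$ for all sufficiently large $A$.
\end{theorem}

\subsection{Lower Bound}

Although the excess over $\chi_0$ tends to zero, it never vanishes.

\begin{theorem}[Discounted Lower Bound]\label{thm:dlower}
For every $A\ge2$ and $\gamma\in(0,1)$, we have $\underline\chi(A,\gamma)>\chi_0$. Moreover, for each $\gamma$ there is $C_\gamma$ such that $\underline\chi(A,\gamma)\ge\chi_0+A^{-C_\gamma\log\log A}$ for all sufficiently large $A$.
\end{theorem}

\section{Conclusion}

Stochastic transitions raise the cost of planning above that of deterministic search by a superpolynomial factor, and they strictly increase the discounted exponent. For large action sets, a quasi-polynomial factor suffices.

Two gaps remain. The exponents in Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor of order $\log\log R$. Also, our upper bounds require many actions, and we do not know whether a quasi-polynomial overhead suffices when $A=2$. The constants in BE are large, and we make no claim about its practical performance.

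\appendix

\section{Discussion on Related Work}\label{apx:related}

\paragraph{Planning with a Generative Model.} When the sample size may grow with the number of states, minimax rates are known \cite{AMK13}. Among bounds that do not depend on the state space, sparse sampling \cite{KMN02} draws polynomially many successors per action, and so loses a polynomial factor at each height. The algorithms of \cite{SKM14,GVM16,JKM20} improve on it when there are few successors, few near-optimal nodes or large gaps. The polynomial bound of \cite{GDM19} concerns entropy-regularized values. Deterministic and open-loop planning are studied in \cite{HM08} and \cite{BM10}. Our hard instances use the hidden-leaf tree of \cite{KMN02} as a component.

\paragraph{Multilevel Methods.} The closest worst-case upper bounds come from multilevel Monte Carlo \cite{Hei01,Gil08}. In \cite{BJKK23}, discounted Bellman equations on general state spaces are solved at a cost polynomial in $1/\eps$, using a branching parameter of at least $4A^2(1-\gamma)^{-2}$. For Lipschitz nested expectations of fixed depth, \cite{SW23,SWB26} obtain exponents arbitrarily close to two, with constants that grow at least exponentially in the depth. Our question concerns these losses per level. We use the multilevel estimator only as a subroutine, in Lemma~\ref{lem:mean}.

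\paragraph{Sequential Tests and Information Bounds.} Rejecting poor candidates early and verifying only the survivors is familiar from noisy computation and biased coin search \cite{FRPU94,CK14}. Counting trials up to the $m$th success is inverse binomial sampling \cite{Hal45}, and Lemma~\ref{lem:refine} intersects confidence intervals in the manner of \cite{Lep90}. Our lower bound combines a direct-sum step, as in \cite{BJKS04}, with a loss of information at each noisy layer, as in \cite{ES99}. The usual contraction coefficient $(1-2\delta)^2$ would give only a polynomial overhead. The improvement comes from analyzing the search and the noise together, in Lemma~\ref{lem:ineq}.

\section{Proofs of Section~\ref{sec:finite}}

\subsection{Proof of Theorem~\ref{thm:upper}}

We prove a statement about one block, which will also be used in Appendix~\ref{apx:disc}. It is stated in the original units.

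\begin{proposition}\label{prop:block}
Let $n\ge n_0$, a universal constant, and let $A\ge2^{40p}$. Suppose that the bottom of a block has an evaluator of price $c$, and that $cA^{h-1}\ge(2D_h)^p$ at every height $h\ge1$ of the block. Then BE is an evaluator of price $2^pcA^h$ at every such height.
\end{proposition}

The proof is by induction on $h$ and, for fixed $h$, on the number of divisions by $1-\beta/4$ needed to bring the target accuracy to at least $D_h$. Fix $h$ and a target accuracy $(1-\beta/4)\rho<D_h$. We may assume the claim at all lower heights, and at height $h$ for accuracies at least $\rho$. Define
\[
U_i\triangleq2^pcA^i\rho^{-p},\qquad S_i\triangleq(1+10/n)^i\,n^8U_i\qquad(0\le i\le h).
\]
From now on we work in units of $\rho$. If $i$ is not a floor, the hypothesis on $c$ gives
\begin{equation}\label{eq:unit}
U_{i-1}\ge(2D_i)^p\ge1 .
\end{equation}
Constants in $O(\cdot)$ are universal. We use that $n$ is large and that $n^{100}\le2^p\le n^{O(1)}$.

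The first two lemmas construct the standard routines.

\begin{lemma}\label{lem:refine}
An evaluator of price $c'$ for accuracies at least $\sigma$ yields a routine that satisfies \eqref{eq:refine} at cost $O(\log n)\,c'\sigma^{-p}$. At height $i$, the cost is zero if $\sigma\ge D_i$.
\end{lemma}
\begin{proof}
Let $J\ge0$ be the least integer with $2^J\sigma\ge D_i$, and set $I_J=[0,2^J\sigma]$. For $j<J$, take the median of $O(j+\log n)$ evaluations to obtain an interval $I_j$ of length $2^j\sigma$ that misses $V(s)$ with probability at most $\eta^28^{-j-1}$. Return the left endpoint of $I_j\cap\dots\cap I_J$, for the least $j$ that makes this set nonempty.

If no interval misses $V(s)$, the output lies in $[V(s)-\sigma,V(s)]$. If $j$ is the largest index of a miss, both the output and $V(s)$ lie in $I_{j+1}$. The mean squared distance is therefore at most $\sum_{j\ge0}4^{j+1}\sigma^2\eta^28^{-j-1}=\eta^2\sigma^2$. The cost is $\sum_jO(j+\log n)\,c'(2^j\sigma)^{-p}$.
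\end{proof}

\begin{lemma}\label{lem:mean}
Let $s$ have a height $i\le h$ that is not a floor. Let $Y$ be a routine of cost at most $T$, where $T\ge nU_{i-1}$, with $\|Y(s')-V(s')\|_2\le2$ for each successor $s'$. For $\sigma\le1$, we can estimate $\E[r+Y(s')]$ with root mean square error at most $\sigma$ at cost $O(T/\sigma^2)$. A sharp estimate costs $O(n^5T)$.
\end{lemma}
\begin{proof}
Let $J\ge1$ be the least positive integer with $2^J\ge D_i$. Put $Y_0=Y$, $Y_J=0$, and $Y_j=\Refine(\cdot,2^j)$ for $0<j<J$. Let $\Delta_j=Y_j(s')-Y_{j+1}(s')$ for $j<J$, and $\Delta_J=r$. Then $\sum_j\E\Delta_j=\E[r+Y(s')]$ and $\|\Delta_j\|_2=O(2^j)$. Estimating each $\E\Delta_j$ from $\Theta(8^j/\sigma^2)$ independent samples gives an unbiased estimator of variance at most $\sigma^2$.

For $j\ge1$, one run of $Y_j$ costs $O(\log n)2^{-pj}U_{i-1}$, so all runs together cost $O(T/\sigma^2)$. There are also $O(8^J/\sigma^2)$ direct calls, and $8^J\le(4D_i)^3\le8U_{i-1}$ by \eqref{eq:unit}. For a sharp estimate, take the median of $O(n)$ copies with $\sigma=\eta/2$.
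\end{proof}

Given $(s,b)$, call an action \emph{typical} if $z_a\le b$. Let $\theta(s,b)$ be the fraction of actions that are not typical, with $\theta=0$ at a floor.

\begin{lemma}\label{lem:base}
At height $i\le h$, the routine $b=\Base(s)$ has cost at most $nU_i$, and
\[
\|(b-V(s))_+\|_2\le(4i+1)\eta,\qquad \|(V(s)-1-b)_+\|_2\le\eta,\qquad \E\,\theta(s,b)\le2/K .
\]
\end{lemma}
\begin{proof}
At a floor, the claims follow from Lemma~\ref{lem:refine}. Otherwise we use induction on $i$. At height $i-1$, the routine $Z$ has cost at most $n4^pU_{i-1}$ and satisfies $\|Z-V\|_2\le2$. By Lemma~\ref{lem:mean}, the $K$ estimates cost $O(K^3n^54^p)U_{i-1}\le U_i$, since $A^{2/5}\ge2^{16p}$. The call to $\Refine(s,1)$ costs $O(\log n)U_i$.

By induction and \eqref{eq:refine}, $z_a\le V(s)+(4i-3)\eta+\eta$. The largest of the $K$ estimation errors has $L^2$ norm at most $\sqrt K\,\eta/K\le\eta$. Adding the offset $\eta$ and the overshoot of $\Refine(s,1)$ gives the first inequality. The second holds because $b\ge\Refine(s,1)$.

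By Chebyshev's inequality, all $K$ errors are at most $\eta$ with probability at least $1-1/K$. In that case, $b\ge z_a$ for every sampled action. A further uniform action has a strictly larger $z_a$ than all $K$ sampled ones with probability at most $1/(K+1)$. This proves the third inequality.
\end{proof}

\begin{lemma}\label{lem:confirm}
If $Q(s,a)\ge b+1-\beta$, the confirmation accepts $a$ with probability at least $1-1/(2n)$. If $Q(s,a)\le b+1/2$, it accepts with probability at most $A^{-2}$ and makes at most two checks in expectation. Consequently, if $V(s)\le b+1/2$, then $\Scan(s,b)$ flags with probability at most $1/A$.
\end{lemma}
\begin{proof}
With probability at least $1-e^{-n}$, the estimate in a check lies between $Q(s,a)-1/4-2\eta$ and $Q(s,a)+2\eta$. The check then succeeds in the first case and fails in the second. The probability that at least half of the first $j$ checks behave otherwise is at most $(4e^{-n})^{j/2}$. Summing over $j\ge1$ proves the first claim. This probability is also at most $e^{-j}$, which proves the second. The last claim is a union bound over the actions.
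\end{proof}

We next analyze the branching test. Let $f\in[0,1]$ be the probability that $\Scan(s',b')$ flags, given the random pair $(s',b')$. Without the cap $4^p$, the tokens form a Galton--Watson process. Given $f$, the number of offspring $\xi$ is zero with probability $1-f$, and otherwise is a sum of $m$ independent geometric variables of mean $1/f$. Let $\pi_m$ be the survival probability of this process. The test passes with probability at least $\pi_m$.

\begin{lemma}\label{lem:branch}
Let $W\in[0,1]$ be a random variable with $f\ge\alpha W^q$ and $\E W\ge x+128\nu$, where $\alpha\in(0,1]$, $x>0$ and $\nu\ge\eta$. With $m_1,m_2$ as in Algorithm~\ref{alg:be},
\[
\max\{e^{-3m_1\nu}\pi_{m_1},\ \pi_{m_2}/n\}\ge\alpha x^q .
\]
\end{lemma}
\begin{proof}
For $z\ge0$, define
\[
F_m(z)\triangleq\sum_{j=1}^m\Big(\frac z{1+z}\Big)^j=z\Big(1-\Big(\frac z{1+z}\Big)^m\Big).
\]
This function increases in $z$, and $F_m(z)/m$ is nonincreasing in $m$. Since $(1+1/z)^m\ge1+m/z$, we also have $F_m(z)\ge\min(z,m)/2$.

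Let $\kappa\in(0,1)$. The generating function of a geometric variable of mean $1/f$, evaluated at $1-\kappa$, is $f(1-\kappa)/(f+\kappa-f\kappa)\le f/(f+\kappa)$. Thus $1-\E(1-\kappa)^\xi\ge\kappa\,\E F_m(f/\kappa)$. The extinction probability is at most any $v\in[0,1]$ with $\E v^\xi\le v$, so
\begin{equation}\label{eq:survive}
\E F_m(f/\kappa)\ge1\quad\Longrightarrow\quad\pi_m\ge\kappa .
\end{equation}
We also need the inequality
\begin{equation}\label{eq:tangent}
F_{6q}(v^q)\ge1+q(v-1)-\eta\qquad(0\le v\le2).
\end{equation}
Write $z=v^q$. If $z\le8$, then $F_{6q}(z)\ge z-8(8/9)^{6q}\ge z-\eta$, and $z\ge1+q(v-1)$ by convexity. If $z>8$, then $1<v\le2$, and
\[
1+q(v-1)\le1+\log_2z\le\min(z,6q)/2\le F_{6q}(z).
\]

Now put $t=x+64\nu<1$ and consider two cases.

(i) $\pr(W\ge2t)\ge8\nu$. Take $\kappa=\nu\alpha(2t)^q<1$. When $W\ge2t$, we have $f/\kappa\ge1/\nu$, and hence $F_{m_2}(f/\kappa)\ge m_2/2\ge1/(8\nu)$. By \eqref{eq:survive}, $\pi_{m_2}\ge\eta2^q\alpha t^q\ge n\alpha x^q$.

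(ii) $\pr(W\ge2t)<8\nu$. Take $\kappa=\alpha t^q$ and $v=\min(W,2t)/t$. Then $f/\kappa\ge v^q$ and $\E v\ge(t+56\nu)/t\ge1+56\nu$. By \eqref{eq:tangent},
\[
\E F_{m_1}(f/\kappa)\ge\frac{m_1}{6q}\,\E F_{6q}(f/\kappa)\ge\frac{m_1}{6q}(1+24q\nu)\ge1,
\]
because either $m_1=6q$ or $m_1=m_2\ge1/(4\nu)$. So $\pi_{m_1}\ge\alpha t^q$. Finally, $(t/x)^q\ge(1+64\nu)^q\ge e^{32q\nu}\ge e^{3m_1\nu}$.
\end{proof}

The next lemma shows that a value far above its baseline is detected with a probability that hardly deteriorates with the height. Let $\tau\triangleq4\eta/\beta$ and
\[
X(s,b)\triangleq\min\Big\{1,\ \frac{(V(s)-b-1+\beta)_+}{\beta}\Big\}.
\]

\begin{lemma}\label{lem:complete}
If $s$ has a height $i\le h$ that is not a floor, then for every real $b$,
\[
\pr(\Scan(s,b)\text{ flags})\ge(1-1/n)^i\,(X(s,b)-i\tau)_+^q .
\]
\end{lemma}
\begin{proof}
Write $X=X(s,b)$, and assume that $x\triangleq X-i\tau>0$. Then $V(s)-b\ge1-\beta+\beta X$. Let $a$ be an optimal action, $s'$ its random successor, and $b'=\Base(s')$. We have
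\begin{equation}\label{eq:hidden}
\E[V(s')-b']=Q(s,a)-\mu_a=V(s)-b+g .
\end{equation}
Condition on a value of $\hat g$ with $|\hat g-g|\le\eta$. Such a value occurs with probability at least $1-e^{-n}$. By Lemma~\ref{lem:confirm}, it then suffices to show that $a$ is retained with probability at least $\alpha x^q$, where $\alpha=(1-1/n)^{i-1}$. This is immediate if $\hat g<-\eta$.

If $i-1$ is a floor, the left side of \eqref{eq:hidden} is at most $1/2+\eta$. Then $g<-2\eta$, so indeed $\hat g<-\eta$.

In the remaining case, $i-1$ is not a floor and $\hat g\ge-\eta$. Then $\nu\ge2\eta$ and $g\ge(\nu-10\eta)/4$. By Lemma~\ref{lem:base} and \eqref{eq:hidden},
\[
\beta\,\E X(s',b')\ge\E\min\{V(s')-b',1\}-1+\beta\ge\beta X+g-\eta\ge\beta X+\frac{\nu-14\eta}4 .
\]
Since $1/(4\beta)=128$, the variable $W=(X(s',b')-(i-1)\tau)_+$ satisfies $\E W\ge x+128\nu$. In particular, $\nu\le1/128$. By induction, $f\ge\alpha W^q$, and Lemma~\ref{lem:branch} completes the proof.
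\end{proof}

It remains to show that the branching process is subcritical for typical actions, so that scans are cheap.

\begin{lemma}\label{lem:cost}
At height $i\le h$, the cost of $\Scan(s,b)$ is at most $S_i(1+\sqrt K\,\theta(s,b))$.
\end{lemma}
\begin{proof}
At a floor the cost is zero. Otherwise, use induction and write $S=S_{i-1}\ge n^8U_{i-1}$. By Lemmas~\ref{lem:mean} and~\ref{lem:base}, computing $\hat g$ costs $O(n^6U_{i-1})\le S/n$, and one check costs at most $4^pS/n$.

Whenever a test is run, $\nu\ge2\eta$, so $m\le n^2/4$. Let $\bar\xi=\min(\xi,4^p)$, and note that $\E[\bar\xi\mid s',b']\le m$. Whether a scan is run or a token is spent depends only on earlier outcomes, so Wald's identity applies to both. Using \eqref{eq:unit} and Lemma~\ref{lem:base}, one token costs at most
\begin{equation}\label{eq:token}
1+nU_{i-1}+S(1+\E\bar\xi)+S(1+m)\frac2{\sqrt K}\le(1+1/n)(1+\E\bar\xi)S .
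\end{equation}
A test spends at most $4^p$ tokens, so it costs at most $n^24^pS$. As $4^p\le A^{1/20}$, every action therefore costs at most
\[
\big(1+2n^24^p+\lceil2\log A\rceil4^p\big)S\le\sqrt K\,S .
\]

Now let $a$ be typical, and condition on a value of $\hat g$ with $|\hat g-g|\le\eta$. By \eqref{eq:refine},
\[
g\ge z_a-\mu_a=\E\big(\Refine(s',1/4)-b'\big)_+\ge\tfrac14\pr\big(V(s')>b'+\tfrac12\big)-\tfrac\eta4 .
\]
The middle expression is nonnegative, so $\hat g\ge-\eta$, and $a$ can be retained only through a test. By Lemma~\ref{lem:confirm},
\[
\E\bar\xi\le m\,\pr\big(V(s')>b'+\tfrac12\big)+4^p/A\le m(4g+2\eta)\le m\nu\le\tfrac12 .
\]
In expectation, a test thus spends at most $1/(1-m\nu)$ tokens and earns at most one. By Markov's inequality, it passes with probability at most $4^{-p}$. By \eqref{eq:token}, its cost is at most
\[
(1+1/n)\,\frac{1+m\nu}{1-m\nu}\,S\le(1+1/n)\min\{e^{3m\nu},3\}\,S .
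\]
Weighted by the probabilities of running them, the two tests cost at most $(1+1/n)(1+3/n)S$.

A typical action has $Q(s,a)\le z_a+1/4+\eta\le b+1/2$, so its confirmation takes at most two checks in expectation. Including the event that $\hat g$ is inaccurate, its total cost is at most $S$ times
\[
\frac1n+\Big(1+\frac1n\Big)\Big(1+\frac3n\Big)+2e^{-n}n^24^p+\big(e^{-n}+2\cdot4^{-p}\big)\frac{2\cdot4^p}n\le1+\frac{10}n .
\]
Summing over the actions and using $S_i=A(1+10/n)S$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Since $D_h>1-\beta/4$, the height $h$ is not a floor. Let $u=V(s)-b$, where $b$ is drawn in Algorithm~\ref{alg:be}. By Lemma~\ref{lem:base}, $-\beta/8\le u\le1+\beta/8$ with probability $1-O(1/n)$. If $u\le1/2$, some scan flags with probability at most $12\cdot4^q/A\le1/n$. If $u\ge1-\beta/2$, then $X(s,b)\ge1/2$. As $h\le n$ and $n\tau\le1/4$, each scan then flags with probability at least $4^{-q}/4$ by Lemma~\ref{lem:complete}, and all of them miss with probability at most $e^{-3}$.

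With probability at least $3/4$, one of the following therefore holds: some scan flags and $1/2<u\le1+\beta/8$, or none flags and $-\beta/8\le u<1-\beta/2$. In both cases the output lies in $[V(s)-(1-\beta/4),V(s)]$.

By Lemmas~\ref{lem:base} and~\ref{lem:cost}, and since $4^q\le4n^6$ and $S_h\le e^{10}n^8U_h$, the cost is at most
\[
nU_h+24\cdot4^qS_h\le n^{15}U_h\le(1-\beta/4)^{-p}U_h .
\]
This is the cost allowed by the price $2^pcA^h$ at accuracy $(1-\beta/4)\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
With $n=\lceil R\rceil$ we have $p=O(\log R)$, so $A\ge R^C$ implies $A\ge2^{40p}$ for a suitable $C$. At the end of the horizon, returning $0$ is an evaluator of price $2^p$. Apply Proposition~\ref{prop:block}, with $D_h=1$, to the $\lceil H/n\rceil\le L+1$ blocks in turn. The price at $s_1$ is at most $2^{p(L+2)}A^H$. The cost at accuracy $\eps$ is then at most $A^He^{4pL}$.
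\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

For a small $\delta>0$, define
\[
\lambda\triangleq\log\frac{1-\delta}\delta,\qquad G\triangleq\frac{\delta\lambda}{8\log\lambda}.
\]
Fix a universal $\delta_0>0$ such that every $\delta\le\delta_0$ satisfies $\lambda\ge e$, $\lambda\ge32\log\lambda$ and $\delta\lambda\le1$. In particular, $4\delta\le G\le1/8$.

\begin{proposition}\label{prop:lower}
Let $\delta\le\delta_0$, let $\ell$ be an integer with $B\triangleq A^\ell\ge\delta^{-2}$, and let $H>k\ell$ for an integer $k\ge0$. If $\eps\le e^{-4\delta k}/5$, then $N(H,A,\eps)\ge A^He^{kG/2}/125$. This holds already for MDPs with known transitions and rewards only at the last decision.
\end{proposition}

We start with the inequality that produces the gain $G$. For $x>0$, let
\[
u(x)\triangleq1-\delta+\delta x,\qquad v(x)\triangleq\delta+(1-\delta)x,\qquad \varphi(x)\triangleq u(x)\log\frac{u(x)}{v(x)} .
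\]

\begin{lemma}\label{lem:ineq}
Let $\Lambda_1,\dots,\Lambda_B$ be positive random variables with finitely many values, and let $\Lambda$ be their average. If $\E\Lambda=\E\prod_a\Lambda_a=1$, then
\[
\E\,\varphi(\Lambda)\le\frac{1-G}B\sum_{a=1}^B\E[-\log\Lambda_a].
\]
\end{lemma}
\begin{proof}
Put $\tilde\varphi(x)=\varphi(x)+\delta\lambda(x-1)$ and $w=e^\lambda u/v$. Differentiation gives
\[
\tilde\varphi'=\delta\Big(1+\lambda+\log\frac uv\Big)-(1-\delta)\frac uv=\delta(1+\log w-w)\le0,
\qquad
\tilde\varphi''=\frac{(1-2\delta)^2}{uv^2}.
\]
Let $\psi(y)=\tilde\varphi(e^{-y})$. Then $\psi(0)=0$ and $\psi'(0)=1-2\delta-\delta\lambda$. With $x=e^{-y}$,
\begin{equation}\label{eq:second}
\psi''(y)=x\tilde\varphi'(x)+x^2\tilde\varphi''(x)\le\frac{(1-2\delta)^2}{(1-\delta)^3}\le1 .
\end{equation}
For $y\ge0$ we have $v\le u\le1$, and so
\[
\psi'(y)=-x\tilde\varphi'(x)\le\frac{(1-\delta)x}v-\delta\lambda x\le1-\frac\delta{e^{-y}+\delta}-\delta\lambda e^{-y}.
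\]
The last fraction is at least $\delta\lambda/2$ when $y\ge\log\lambda$. Integrating gives
\begin{equation}\label{eq:gain}
y-\psi(y)\ge\delta\lambda(1-e^{-y})+\frac{\delta\lambda}2(y-\log\lambda)_+\ge2Gy\qquad(y\ge0).
\end{equation}
For the last step, concavity gives $1-e^{-y}\ge y/(4\log\lambda)$ on $[0,2\log\lambda]$, and $y-\log\lambda\ge y/2$ for larger $y$.

Now let $d=1-G-\psi'(0)\in[\delta\lambda/2,2\delta\lambda]$, and define
\[
\Phi(y)\triangleq(1-G)y+\frac dB\big(e^{-By}-1\big).
\]
We claim that $\psi\le\Phi$ on $\mathbb R$. The two functions have the same value and derivative at $0$. Since $dB\ge\lambda/(2\delta)\ge e^\lambda$, we have $\Phi''(y)=dBe^{-By}\ge1$ for $y\le\lambda/B$. By \eqref{eq:second}, the claim holds in this range. For $y\ge\lambda/B$, we have $Gy\ge d/B$, because $d/G\le16\log\lambda\le\lambda$. Then $\Phi(y)\ge(1-2G)y\ge\psi(y)$ by \eqref{eq:gain}.

Finally, let $Y=-\frac1B\sum_a\log\Lambda_a$. The inequality of arithmetic and geometric means gives $\Lambda\ge e^{-Y}$. Since $\tilde\varphi$ is nonincreasing and $\E\Lambda=\E e^{-BY}=1$,
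\[
\E\,\varphi(\Lambda)=\E\,\tilde\varphi(\Lambda)\le\E\,\psi(Y)\le\E\,\Phi(Y)=(1-G)\,\E Y .\qedhere
\]
\end{proof}

\paragraph{Hard Instances.} We build a tree-shaped MDP from \emph{arms}, which are state--action pairs, and \emph{searches}. A search is a deterministic $A$-ary tree of $\ell$ decisions, whose $B$ final state--action pairs are arms. Each arm and search has a hidden type in $\{0,1\}$. Let $J$ be a large integer.
\begin{itemize}
\item An arm of level $0$ ends the episode. Its reward is Bernoulli with mean $1/4$ in type $0$ and $3/4$ in type $1$. All other rewards are zero.
\item In a search of type $0$, every arm has type $0$. In a search of type $1$, one uniformly chosen arm has type $1$ and the rest have type $0$.
\item An arm of level $j\ge1$ leads to a uniformly random one of its own $J$ searches, whose arms have level $j-1$. Each of these searches independently has the type of the parent arm with probability $1-\delta$, and the opposite type otherwise.
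\end{itemize}
The state $s_1$ is the root of a search with $H-k\ell$ decisions instead of $\ell$, whose $A^{H-k\ell}$ arms have level $k$. All types are drawn once, before planning starts. Each type of the root thus defines a distribution over MDPs of horizon $H$, all with the same transitions.

Only calls to arms of level $0$ carry information, and we count only these. Consider an algorithm with a bounded number of calls. For an arm or a search, let $\Lambda$ be the probability of the rewards observed below it given type $1$, divided by their probability given type $0$. Conditional independence of the subtrees gives, for every transcript,
\begin{equation}\label{eq:lr}
\Lambda_{\mathrm{search}}=\text{the average of }\Lambda_a\text{ over its arms},
\qquad
\Lambda_{\mathrm{arm}}=\prod_{i=1}^J\frac{v(\Lambda_i)}{u(\Lambda_i)},
\end{equation}
where $i$ ranges over the searches below an arm of level at least $1$.

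\begin{lemma}\label{lem:info}
Let $\kappa_j\triangleq(e^{-G/2}/B)^j$. Consider any randomized algorithm that makes a bounded number $T$ of calls in the subtree of an arm of level $j$. When the arm has type $0$,
\[
\E[-\log\Lambda_{\mathrm{arm}}]\le\kappa_j\,\E T .
\]
\end{lemma}
\begin{proof}
For $j=0$, the left side equals $\frac12\log3\cdot\E T\le\E T$. For $j\ge1$, fix the $i$th search below the arm. Let $T_i$ count the calls below this search, and let $\E_i$ denote expectation given that it has type $0$. Without this conditioning, the transcript has density $u(\Lambda_i)$ with respect to its conditional law. Hence
\[
\E\log\frac{u(\Lambda_i)}{v(\Lambda_i)}=\E_i\,\varphi(\Lambda_i).
\]
Under $\E_i$, the arms of this search have type $0$. Both $\Lambda_i$ and the product of their ratios $\Lambda_a$ have mean one. Indeed, the product is the likelihood ratio for the alternative in which all these arms have type $1$.

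The subtree of each such arm is independent of the rest of the instance. The rest can be simulated with private randomness, so the induction hypothesis applies to the calls below that arm. Lemma~\ref{lem:ineq} now gives
\[
\E_i\,\varphi(\Lambda_i)\le\frac{1-G}B\,\kappa_{j-1}\,\E_iT_i\le\frac{1-G}{(1-\delta)B}\,\kappa_{j-1}\,\E T_i\le\kappa_j\,\E T_i .
\]
The second step uses that the search has type $0$ with probability $1-\delta$. The third uses $(1-G)/(1-\delta)\le e^{-G+2\delta}\le e^{-G/2}$. Summing over $i$ and applying \eqref{eq:lr} completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
As $J\to\infty$, the optimal value of an arm of level $j$ converges in probability to $\frac12-\frac14(1-2\delta)^j$ in type $0$, and to $\frac12+\frac14(1-2\delta)^j$ in type $1$. This follows by induction on $j$: a search takes the maximum of a fixed number of values, and an arm averages $J$ independent bounded values.

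The two limits at the root differ by at least $e^{-4\delta k}/2>2\eps$. We can therefore fix $J$ so that, with probability at least $19/20$, we have $V(s_1)<1/2-\eps$ in type $0$ and $V(s_1)>1/2+\eps$ in type $1$.

Take an $\eps$-correct planner of worst-case cost $N$. Stop it before it exceeds $10N$ calls, and guess the type of the root by comparing its output with $1/2$. Under either type, the guess is correct with probability at least $3/4-1/10-1/20=3/5$. By Pinsker's inequality, the relative entropy of the type $0$ transcript with respect to the type $1$ transcript is at least $2/25$. On the other hand, by \eqref{eq:lr}, Jensen's inequality and Lemma~\ref{lem:info}, it equals
\[
\E[-\log\Lambda_{\mathrm{root}}]\le A^{-(H-k\ell)}\kappa_k\cdot10N=10N\,A^{-H}e^{-kG/2}.
\]
Thus $N\ge A^He^{kG/2}/125$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\delta=R^{-1/2}$, $\ell=\lceil\log_2R\rceil$ and $k=\lfloor L/(16\delta)\rfloor$. For large $R$, we have $\delta\le\delta_0$, $A^\ell\ge\delta^{-2}$ and $k\ell<LR=H$. Since $\eps\le1/10$, we also have $4\delta k\le L/4\le\log(1/(5\eps))$. Proposition~\ref{prop:lower} applies, and $k\ge L/(32\delta)$ gives
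\[
\log\frac{N(H,A,\eps)}{A^H}\ge\frac{L\lambda}{512\log\lambda}-\log125 .
\]
As $\lambda=\Theta(\log R)$ and $L\ge1$, the theorem follows for a sufficiently large $R_0$.
\end{proof}

\section{Proofs of Section~\ref{sec:disc}}\label{apx:disc}

\subsection{Proof of Theorem~\ref{thm:dupper}}

\begin{proof}
Take $n=\lfloor A^{c'}\rfloor$, where $c'>0$ is small and depends only on $\gamma$. For large $A$, we then have $n\ge n_0$, $A\ge2^{40p}$ and $A\gamma^p\ge1$.

Let $H$ be the least multiple of $n$ with $\gamma^H\le\eps/2$. Keep the first $H$ decisions, with rewards $(1-\gamma)\gamma^{t-1}r_t$. This changes the value by at most $\eps/2$. Counting heights from the end of the truncated problem, we may take $D_h=\gamma^{H-h}$.

Assign the price $c=(2\gamma^{H-1})^p$ to the trivial evaluator at height $0$. Since $A\gamma^p\ge1$, we have $cA^{h-1}\ge(2D_h)^p$ for all $h\ge1$. Proposition~\ref{prop:block} therefore applies to each block in turn, and gives the price $2^{pH/n}cA^H$ at $s_1$. Evaluating $s_1$ with accuracy $\gamma^H$ is $\eps$-correct and costs at most $(2/\gamma)^p(2^{p/n}A)^H$. Letting $\eps\to0$,
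\[
\overline\chi(A,\gamma)\le\chi_0+\frac{p\log2}{n\log(1/\gamma)} .
\]
Since $p=O(\log n)$, the last term is at most $A^{-c'/2}$ for large $A$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dlower}}

\begin{proof}
Choose $\delta\le\delta_0$ with $\lambda/\log\lambda\ge128\chi_0$, so that $G/4\ge4\delta\chi_0$. Let $\ell=\lceil2\log_2(1/\delta)\rceil$. Given a small $\eps$, let $k$ be the largest integer with
\[
\eps\le(1-\gamma)\gamma^{k\ell}e^{-4\delta k}/5 .
\]
Take the instances of Proposition~\ref{prop:lower} with $H=k\ell+1$, followed by an absorbing state with no reward. Discounting multiplies their root values by exactly $(1-\gamma)\gamma^{k\ell}$. Hence $N_\gamma(A,\eps)\ge A^{k\ell}e^{kG/2}/125$. Letting $\eps\to0$,
\[
\underline\chi(A,\gamma)\ge\frac{\ell\log A+G/2}{\ell\log(1/\gamma)+4\delta}
=\chi_0+\frac{G/2-4\delta\chi_0}{\ell\log(1/\gamma)+4\delta}
\ge\chi_0+\frac{\delta}{\ell\log(1/\gamma)+4\delta},
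\]
where the last step uses $G/2-4\delta\chi_0\ge G/4\ge\delta$. This proves the strict inequality.

For fixed $\gamma$ and large $A$, we have $\chi_0=\Theta(\log A)$. We can then choose $\log(1/\delta)=O(\log A\log\log A)$, which gives the second claim.
\end{proof}

\end{document}
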